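\documentclass[aps,pre,amssymb,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{When does transient growth sustain itself?\\
Thresholds for random systems with an energy-conserving non-linearity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A stable system with transient growth can be destabilized by a non-linearity that only redistributes energy. We determine when this is possible in high dimension. The linear part $X-\mu$ is real, bounded and rotationally invariant, with convergent moments. The non-linearity is independent of $X$ and has dimension-free Lipschitz constants. For perturbations of random direction the boundary is a new threshold $\mu_K$, the numerical abscissa of $X$ on a Krylov space. Above it they decay on every fixed time interval, whatever the non-linearity. Below it a suitable time-periodic non-linearity makes them grow without bound. We then freeze the eigenvalues of the May-Wigner model in the unit disc and multiply its Gaussian non-orthogonality matrix by $\alpha$. Linear stability is lost at $\mu=1$ and reactivity sets in at $\mu=\sqrt{1+\alpha^2}$, while $\mu_K=1$ for $\alpha\le1$ and $\mu_K=(\alpha+\alpha^{-1})/2$ for $\alpha>1$. The May-Wigner value $\alpha=1$ is thus exactly critical. It is also critical for a random, autonomous non-linearity of degree two, built from the tangential part of an isotropic Gaussian polynomial field with independent components. For every $\alpha>1$ and small $\mu-1>0$, random perturbations above a threshold of order $(\mu-1)^{\alpha^2-3/4}$ reach a level independent of $\mu$ and stay above it for a time that diverges with the dimension.
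\end{abstract}

\maketitle

A main reason to study transient growth is the suspicion that it leads to something permanent. In the theory of shear flows this is an explicit scenario: the linear terms amplify a disturbance for a while, and non-linear terms that conserve energy return part of the output to directions where it can be amplified again \cite{TTRD,GG,BDT}. Whether unstructured mixing is enough to close this loop has been disputed \cite{Wal}, mostly on the basis of models with a few modes.

Grela \cite{Gre} raised the question for complex systems. The stable phase of May's model \cite{May} contains a regime in which some perturbations grow at first \cite{NC,TA}. He showed that such perturbations are rare, and proposed to make them typical by keeping the eigenvalues and tuning the triangular part of the Schur form. He also hypothesized that these degrees of freedom drive non-linear instability. The linear response of random systems is by now well understood \cite{CM,HVG,TNV,EKR,Tar}. The closest non-linear results count equilibria of Gaussian vector fields \cite{FK,FFI}. They do not follow trajectories, and their non-linear terms supply energy of their own, so they do not isolate the role of transient growth.

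We study non-linearities that supply no energy. We first find the exact threshold below which such a non-linearity can sustain a typical perturbation (Theorem~\ref{thm1}). In general it is neither the eigenvalue threshold nor the reactivity threshold. We then compute all three for the May-Wigner model with its non-orthogonality matrix multiplied by $\alpha$ (Theorem~\ref{thm2}). A phase that is linearly stable but unstable to typical finite perturbations exists if and only if $\alpha>1$. Finally we show that a class of random non-linearities produces such a phase for every $\alpha>1$, and we find its threshold exponent (Theorem~\ref{thm3}).

\subsection{Energy-conserving systems}

We consider
\begin{equation}\label{main}
\dot y=My+B(t,y),\qquad M=-\mu+X,\qquad \ip{y}{B(t,y)}=0,
\end{equation}
with $y\in\mathbb R^N$ and $\mu>0$. The field $B$ is piecewise continuous in $t$ and locally Lipschitz in $y$. The amplitude $r=|y|$ and the direction $x=y/r$ satisfy
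\begin{equation}\label{energy}
\frac{d}{dt}\log r=\ip{x}{Xx}-\mu ,
\end{equation}
which is half the reactivity of the current state. All growth therefore comes from the linear term.

\subsubsection{Randomness and thresholds}

We write w.h.p.\ for ``with probability tending to one as $N\to\infty$, all other parameters being fixed''. The matrix $X$, the field $B$ and the initial condition $y_0$ are independent. A \emph{typical} perturbation is a vector $y_0$ uniform on the sphere of a fixed radius $r_0>0$.

We call $B$ \emph{admissible} if it conserves energy as in Eq.~\eqref{main} and if for every $R$ there is $\ell_R$, independent of $N$, such that w.h.p.
\begin{equation}\label{adm}
|B(t,y)|\le\ell_R|y|^2,\qquad |B(t,y)-B(t,y')|\le\ell_R|y-y'|\qquad(t\ge0,\ |y|,|y'|\le R).
\end{equation}
Examples are all energy-conserving quadratic maps of bounded norm, and the term $|y|Jy$ of \cite{TTRD,BDT} with $J$ antisymmetric and bounded.

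On the real matrix $X$ we make the following assumption.

\medskip\noindent
(A) \emph{The law of $X$ is invariant under orthogonal conjugation, $\|X\|\le\Lambda$ w.h.p.\ for a constant $\Lambda$, and $N^{-1}\Tr (X^m)^\top X^n$ converges in probability to a constant $g_{mn}$ for all $m,n\ge0$.}
\medskip

\noindent
We call $M$ \emph{uniformly stable} if w.h.p.\ $\|e^{tM}\|\le Ke^{-ct}$ for all $t\ge0$, with $K,c>0$ independent of $N$. The reactivity threshold $\mu_T$ is the limit in probability of $\lambda_{\max}((X+X^\top)/2)$, when this exists.

For real polynomials in a variable $z$ let $(p,p')=\sum_{m,n}g_{mn}p_mp'_n$, and define
\begin{equation}\label{muK}
\mu_K=\sup\{(p,zp):\ (p,p)=1\}.
\end{equation}
For a typical $y_0$ we have $\ip{p(X)y_0}{p'(X)y_0}\to r_0^2\,(p,p')$. Hence $2(\mu_K-\mu)$ is the largest reactivity in the Krylov space spanned by $y_0,Xy_0,X^2y_0,\dots$, with $N\to\infty$ taken before the degree. It lies between the two reactivities studied in \cite{Gre}. The average one uses only $p=1$, and the maximal one uses all of $\mathbb R^N$.

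\begin{theorem}\label{thm1}
Assume (A) and let $y_0$ be typical, with any $r_0>0$.

(a) For every admissible $B$ and all $t_1,\eta>0$, w.h.p.
\[
\frac{d}{dt}\log r\le\mu_K-\mu+\eta\qquad(0\le t\le t_1).
\]
If $\mu>\mu_K$ and $M$ is uniformly stable, then w.h.p.\ $y(t)\to0$ as $t\to\infty$.

(b) If $\mu<\mu_K$, there is a deterministic, time-periodic admissible $B$ for which w.h.p.\ $|y(t)|\to\infty$ as $t\to\infty$.
\end{theorem}

\subsubsection{Decay above the threshold}

A trajectory learns about $X$ only through the products $Xy(t)$, and we show that these never take it out of a Krylov space. The idea comes from the complexity theory of matrix-vector algorithms \cite{NY,CDLLN}. The conditioning of a Haar matrix is as in \cite{RSF}.

We use the following fact. Let $\gamma_0,\gamma_1,\dots$ be independent Gaussian vectors of covariance $I/N$, independent of a matrix $A$ distributed as $X$. Then
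\begin{equation}\label{gram}
\ip{A^m\gamma_i}{A^n\gamma_j}\to\delta_{ij}g_{mn}\quad\text{in probability},
\end{equation}
because the variance given $A$ is $O(1/N)$ when $\|A\|\le\Lambda$. By invariance, the same limit holds for fixed orthonormal vectors in place of the $\gamma_i$.

\begin{proof}[Proof of Theorem~\ref{thm1}(a)]
Write $X=OAO^\top$, with $A$ distributed as $X$ and $O$ an independent Haar matrix. Condition on $A$, $B$ and $y_0$. By Eq.~\eqref{energy} the solution stays in the ball of radius $R=r_0e^{\Lambda t_1}$ up to time $t_1$. Composing $B$ with the projection onto this ball, we may take it globally Lipschitz.

Fix a time step $\Delta$ and a tolerance $\delta$. We define $\bar y$ by $\bar y(0)=y_0$ and
\[
\dot{\bar y}=-\mu\bar y+v_j+B(t,\bar y),\qquad j\Delta\le t<(j+1)\Delta ,
\]
where $v_j$ approximates $X\bar y_j$ and $\bar y_j=\bar y(j\Delta)$. To produce the $v_j$ we reveal $O$ gradually. We keep orthonormal families $(u_i)$ and $(u_i')$, initially empty, with $Ou_i'=u_i$. Step $j$ has three parts.

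\begin{enumerate}
\item Adjoin a unit vector $u$ to $(u_i)$ so that $\bar y_j$ lies in the span. Reveal $u'=O^\top u$ and adjoin it to $(u_i')$.
\item The vector $AO^\top\bar y_j$ is now known. If its component orthogonal to the $u'_i$ has length at least $\delta$, normalize this component, adjoin it to $(u_i')$, and reveal and adjoin its image under $O$.
\item Project $AO^\top\bar y_j$ onto the span of the $u_i'$, and let $v_j$ be the image of the result under $O$.
\end{enumerate}
Then $|v_j-X\bar y_j|\le\delta$. By Gronwall's inequality $|y-\bar y|\le K(\Delta+\delta)$ on $[0,t_1]$, with $K$ independent of $N$, $\Delta$ and $\delta$.

Every vector on which $O$ or $O^\top$ is evaluated is a function of what has been revealed. So at each stage $O$ is conditionally uniform among the orthogonal matrices with $Ou_i'=u_i$. In part 1, $u'$ is therefore uniform on the unit sphere orthogonal to the previous $u_i'$. We realize it as the normalized projection of a new Gaussian vector $\gamma_j$, independent of the past. The normalizing factor tends to one. In part 2 we divide by a number at least $\delta$. By induction, w.h.p.
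\[
O^\top\bar y_j=\sum_{i\le j}p_i(A)\gamma_i ,
\]
where the random polynomials $p_i$ have degrees and coefficients bounded independently of $N$. Equations \eqref{gram} and \eqref{muK} give
\[
\ip{\bar y_j}{X\bar y_j}=\sum_i(p_i,zp_i)+o(1)\le\mu_K\sum_i(p_i,p_i)+o(1)=\mu_K|\bar y_j|^2+o(1).
\]
Since $r\ge r_0e^{-(\Lambda+\mu)t_1}$ and $\dot y$ is bounded, the first claim follows from Eq.~\eqref{energy} for small $\Delta$ and $\delta$.

If $M$ is uniformly stable, Duhamel's formula and the bound $|B|\le\ell_1|y|^2$ show that the origin attracts a ball of radius independent of $N$. If also $\mu>\mu_K$, the trajectory enters this ball in bounded time.
\end{proof}

\subsubsection{Growth below the threshold}

For a bounded vector field $u(t,x)$, Lipschitz in $x$ on the unit sphere with dimension-free constants, the non-linearity
\begin{equation}\label{ctrl}
B(t,y)=\frac{|y|^2u-\ip{u}{y}y}{\max(|y|,r_0/2)}
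\end{equation}
is admissible. While $r\ge r_0/2$, the direction obeys
\begin{equation}\label{dir}
\dot x=(I-xx^\top)(Xx+u).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm1}(b)]
Choose $p$ and $\omega>0$ with $(p,p)=1$ and $(p,zp)>\mu+2\omega$. Let $e_1,e_2$ be two coordinate vectors and $x_*=p(X)e_1/|p(X)e_1|$. By Eq.~\eqref{gram} there is $\eta>0$ such that w.h.p.\ every unit vector $x$ satisfies
\begin{equation}\label{cap}
|x-x_*|\le3\eta\quad\Longrightarrow\quad\ip{x}{Xx}\ge\mu+\omega\ \text{ and }\ \ip{x}{e_2}\ge-\tfrac12 .
\end{equation}
One period of $u=u(t)$ consists of a reset of duration $s$, a pulse of duration $s$ and a rest of duration $\eta/\Lambda$. We choose the pulse first.

\emph{Pulse.} Let $\varphi$ be a smooth probability density with compact support in $(0,s)$, and let $\psi=\Gamma p(d/dt)\varphi$. Solve $\dot v=Xv+\psi(t)e_1$ with $v(0)=e_2$. Integration by parts gives
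\[
v(s)=e^{sX}e_2+\Gamma\int_0^s\varphi(t)e^{(s-t)X}dt\;p(X)e_1 .
\]
For small $s$ and large $\Gamma$ the direction of $v(s)$ is w.h.p.\ within $\eta$ of $x_*$. We also require $2s(\Lambda+\mu)<\min(\omega\eta/\Lambda,\log2)$.

By Eq.~\eqref{gram} the contributions of $e_1$ and $e_2$ to $v$ are asymptotically orthogonal. Moreover $|v(t)|$ converges in probability, uniformly on $[0,s]$, to a deterministic function $n(t)\ge e^{-\Lambda t}$. Take $u=\psi e_1/n$. The vector $v/|v|$ solves Eq.~\eqref{dir} with the control $\psi e_1/|v|=u+o(1)$. By Gronwall's inequality there is $\delta>0$, independent of $N$, such that w.h.p.\ the pulse carries every direction within $\delta$ of $e_2$ to within $2\eta$ of $x_*$.\emph{Reset.} Take $u=Ue_2$. The overlap $b=\ip{x}{e_2}$ satisfies $\dot b\ge U(1-b^2)-\Lambda$. For a large constant $U$, every direction with $b\ge-1/2$ ends within $\delta$ of $e_2$.

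\emph{Rest.} Take $u=0$. Since $|\dot x|\le\Lambda$, the direction stays within $3\eta$ of $x_*$.

Initially $b\ge-1/2$ w.h.p., and by Eq.~\eqref{cap} this holds again at the end of each period. The first two stages lower $\log r$ by at most $2s(\Lambda+\mu)$, so $r$ stays above $r_0/2$. The rest raises $\log r$ by at least $\omega\eta/\Lambda$, which is more. The same event for $X$ serves in all periods, so $r$ grows exponentially.
\end{proof}

If the initial condition may be chosen after $X$, the answer is the reactivity threshold instead.

\begin{proposition}\label{prop}
Assume (A) and that $\mu_T$ exists. If $\mu>\mu_T$, w.h.p.\ all solutions of Eq.~\eqref{main} tend to zero. If $\mu<\mu_T$, there is a deterministic, autonomous admissible $B$ for which w.h.p.\ an open set of solutions is unbounded.
\end{proposition}

\begin{proof}
The first claim is the classical energy argument, Eq.~\eqref{energy}. For the second, take a maximal $4\eta$-separated subset of the sphere. Near each of its points $e$ let $u(x)=U\chi(|x-e|)e$, where $\chi$ is Lipschitz, equals $1$ on $[0,\eta]$ and vanishes beyond $2\eta$. Put $u=0$ elsewhere and use Eq.~\eqref{ctrl}. For large $U$ every cap $|x-e|\le\eta$ is forward invariant under Eq.~\eqref{dir}. One cap lies within $5\eta$ of the top eigenvector of $X+X^\top$. On it $\ip{x}{Xx}\ge\mu_T-10\Lambda\eta-o(1)$, which exceeds $\mu$ for small $\eta$.
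\end{proof}

\subsection{Subcritical phase in the May-Wigner model}

Following the proposal of \cite{Gre}, we keep the eigenvalues and vary the non-orthogonality matrix:
\begin{equation}\label{model}
X=O(Z+\alpha T)O^\top,\qquad\alpha\ge0 .
\end{equation}
Here $Z$ is real and block diagonal, with normal blocks of size one or two. Its empirical eigenvalue distribution tends to the uniform law on the unit disc, and $\|Z\|\to1$. The blocks may come in any order, and a random $Z$ is treated by conditioning. The matrix $T$ has independent centred Gaussian entries of variance $1/N$ above the blocks and zeros elsewhere. The matrix $O$ is Haar distributed and independent of both. We write $\kappa=\alpha^2$.

At $\alpha=1$ this is the real Schur form \cite{Ede} of May's Gaussian matrix, except that its $2\times2$ blocks have been made normal. Our conclusions for $\alpha=1$ also hold for that matrix itself. Indeed it has $g_{mn}=\delta_{mn}$ and $\mu_T=\sqrt2$, and the bound $\|X^n\|\le n+1+o(1)$ of \cite{BY} gives uniform stability for $\mu>1$.

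\subsubsection{Phase boundaries}

\begin{theorem}\label{thm2}
The model \eqref{model} satisfies (A) with
\begin{equation}\label{wn}
g_{mn}=\delta_{mn}w_n,\qquad w_n=\prod_{j=1}^n\frac{j+\kappa}{j+1}.
\end{equation}
The matrix $M$ is uniformly stable for $\mu>1$, and it is unstable for $\mu<1$ and large $N$. The other two thresholds are
\begin{equation}\label{phase}
\mu_T=\sqrt{1+\alpha^2},\qquad
\mu_K=\begin{cases}1,&\alpha\le1,\\[2pt] \tfrac12(\alpha+\alpha^{-1}),&\alpha>1.\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
Put $Y=Z+\alpha T$. Setting entries of a Gaussian matrix to zero does not increase its expected norm, by Jensen's inequality. Hence $\|T\|\le3$ w.h.p., and we can take $\Lambda=2+3\alpha$.

\emph{Moments.} Limits of such triangular matrices are the DT-operators of \cite{DH}. The moments we need follow from a recursion of the kind used in \cite{CM}. Let $Y_k$ be the corner of $Y$ formed by the first $k$ blocks, and $Z_k$ the $k$th block of $Z$. As formal power series in $a,b$, define
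\[
G_k(a)=(1-aY_k)^{-1},\qquad D_k(a)=(1-aZ_k)^{-1},
\]
\[
\phi_k=N^{-1}\,\mathbb E\Tr G_k(a)^\top G_k(b),\qquad d_k=N^{-1}\Tr D_k(a)^\top D_k(b).
\]
The matrix $G_k$ has diagonal blocks $G_{k-1}$ and $D_k$. Its upper block is $a\alpha G_{k-1}T_kD_k$, where $T_k$ consists of the new columns of $T$. Averaging over $T_k$ gives
\[
\phi_k=\phi_{k-1}+d_k(1+\kappa ab\,\phi_{k-1}).
\]
For the full matrix, therefore, $1+\kappa ab\,\phi=\prod_k(1+\kappa ab\,d_k)$. Each coefficient of $d_k$ is $O(1/N)$, and the circular law gives $\sum_kd_k\to\sum_n(ab)^n/(n+1)$. Hence, coefficient by coefficient,
\[
1+\kappa ab\,\phi\to(1-ab)^{-\kappa}.
\]
This is Eq.~\eqref{wn} in the mean. For $\kappa=0$ use $\phi=\sum_kd_k$ directly. The variances are $O(N^{-2})$ by the Gaussian Poincar\'e inequality.

\emph{Stability.} The eigenvalues of $Y$ are those of $Z$, which settles $\mu<1$. For $\mu>1$, split the blocks into $k$ consecutive groups of nearly equal size. W.h.p.\ the $k$ diagonal parts of $Y$ have norm at most $1+3\alpha/\sqrt k+o(1)$. Conjugation by a diagonal matrix of condition number at most $\theta^{-k}$ multiplies the $(i,j)$ part by $\theta^{j-i}$, where $0<\theta<1$. The off-diagonal parts then have total norm at most $3\alpha\theta/(1-\theta)$. For large $k$ and small $\theta$ we obtain $\|e^{tY}\|\le\theta^{-k}e^{t(1+\mu)/2}$.

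\emph{The value of $\mu_T$.} Up to an error of norm $o(1)$, the matrix $(Y+Y^\top)/2$ is the sum of $(Z+Z^\top)/2$ and an independent GOE matrix. Their limiting spectra are semicircles of radii $1$ and $\alpha$, without outliers. By strong asymptotic freeness \cite{CMa}, the top eigenvalue of such a sum tends to the edge of the free convolution. That convolution is the semicircle of radius $\sqrt{1+\alpha^2}$.

\emph{The value of $\mu_K$.} In the coordinates $\psi_n=\sqrt{w_n}\,p_n$ we have $(p,p)=\sum\psi_n^2$ and
\[
(p,zp)=\sum_{n\ge1}a_n\psi_n\psi_{n-1},\qquad a_n^2=\frac{n+\kappa}{n+1}.
\]
So $\mu_K$ is the norm of the Jacobi matrix with zero diagonal and off-diagonal entries $a_n/2$. For $\alpha\le1$ we have $a_n\le1$ and $a_n\to1$, and the norm is $1$. For $\alpha>1$ take $p_n=(n+1)\alpha^{-n}$, so that $p_{-1}=0$. For all $n\ge0$,
\[
a_{n+1}^2p_{n+1}+p_{n-1}=(n+1+\alpha^2)\alpha^{-n-1}+n\alpha^{1-n}=(\alpha+\alpha^{-1})p_n .
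\]
Thus $\psi$ is a positive, square-summable eigenvector with eigenvalue $(\alpha+\alpha^{-1})/2$. By the Schur test this eigenvalue is the norm.
\end{proof}

For May's matrix, no admissible non-linearity sustains a typical perturbation anywhere in the transient regime $1<\mu<\sqrt2$, however large the perturbation is. As soon as $\alpha>1$, a suitable one does so throughout $1<\mu<\mu_K$.

This phase need not be visible in the norm of a typical linear trajectory. For $B=0$ the overlap $\ip{y(a)}{y(a')}/r_0^2$ tends to
\begin{equation}\label{S}
S(a,a')=e^{-\mu(a+a')}\sum_{n\ge0}w_n\frac{(aa')^n}{(n!)^2}.
\end{equation}
If $\alpha^2\le3/2$, the sequence $w_n\binom{2n}{n}4^{-n}$ is decreasing, so $S(t,t)\le e^{-2\mu t}\cosh2t<1$ for $t>0$ and $\mu>1$. For $1<\alpha^2\le3/2$ a typical linear trajectory is therefore non-transient in the limit, although the same initial condition can be sustained non-linearly.

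\subsubsection{Random mixing}

The non-linearity in Theorem~\ref{thm1}(b) was designed. We now draw one at random. Fix a polynomial $\xi(q)=\sum_pb_pq^p$ with $b_p\ge0$ and $\xi(1)=1$. Let
\[
f_i(x)=\sum_p\sqrt{b_p/N}\sum_{j_1,\dots,j_p}J_{ij_1\dots j_p}x_{j_1}\cdots x_{j_p},
\]
with independent standard Gaussian coefficients $J$. The components of $f$ are independent and have covariance $\xi(\ip{x}{x'})/N$. Removing the radial part gives a standard random flow on the sphere \cite{CKLP}. We extend it to a field homogeneous of degree two:
\begin{equation}\label{mix}
B(y)=|y|^2f(x)-\ip{y}{f(x)}\,y,\qquad x=y/|y| .
\end{equation}
For $\xi=1$ this is a quadratic polynomial in $y$. For $\xi=q^2$ it is the tangential part of a quadratic map with independent Gaussian coefficients. By the usual net argument, the multilinear forms defining $f$ have norms bounded independently of $N$ w.h.p. So $f$ is bounded and Lipschitz on the sphere, and $B$ is admissible.

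\begin{theorem}\label{thm3}
Let $X$ and $B$ be given by Eqs.~\eqref{model} and \eqref{mix}. Let $\mu=1+\eps$ with $\eps>0$, and let $y_0$ be typical.

If $\alpha\le1$, then for every $r_0$, w.h.p.\ $y(t)\to0$.

If $\alpha>1$, there are positive constants $\eps_0,k_-,k_+,r_*$, depending only on $\alpha$ and $\xi$, such that the following holds for $\eps<\eps_0$.

(a) If $r_0\le k_-\eps^{\alpha^2-3/4}$, then w.h.p.\ $y(t)\to0$.

(b) If $r_0\ge k_+\eps^{\alpha^2-3/4}$, then for every fixed $t_1$, w.h.p.
\[
|y(t)|\ge r_*\qquad\text{for all}\quad k_+\eps^{-1}\log(1/\eps)\le t\le t_1 .
\]
\end{theorem}

The level $r_*$ depends on neither $\eps$ nor $t_1$. In this sense the transition is discontinuous. The case $\alpha\le1$ follows from Theorems \ref{thm1} and \ref{thm2}. From now on $\kappa>1$ and $\eps<1$. The letters $c$ and $K$ denote positive constants depending only on $\alpha$ and $\xi$, and $\asymp$ denotes bounds in both directions with such constants.

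\subsubsection{Mean-field equations}

Define
\[
C(t,t')=\ip{y(t)}{y(t')},\qquad q(t,t')=\frac{C(t,t')}{r(t)r(t')},\qquad\beta(t)=\ip{y(t)}{f(x(t))} .
\]
Let $h>0$ solve $\dot h=\beta h$. Its normalization is arbitrary. Equation \eqref{main} reads $\dot y=My+r^2f(x)-\beta y$. The mixing thus acts as a forcing $r^2f$, paid for by a damping $\beta$, and
\begin{equation}\label{duh}
h(t)y(t)=h(0)e^{tM}y_0+\int_0^th(u)r(u)^2e^{(t-u)M}f(x(u))\,du .
\end{equation}
The next lemma is a dynamical mean-field theory in the sense of \cite{SCS}, obtained by Gaussian conditioning as in \cite{Bol}.

\begin{lemma}\label{lem1}
Up to errors that tend to zero in probability, uniformly on bounded time intervals,
\begin{align}
C(t,t')&=\frac1{h(t)h(t')}\iint S(t-u,t'-u')\,Q(du,du'),\label{mfC}\\
\beta(t)&=\int_0^t\frac{h(u)}{h(t)}\,e^{-\mu(t-u)}r(u)^2\,\xi(q(t,u))\,du .\label{mfb}
\end{align}
Here $S$ is zero if one of its arguments is negative, and $Q$ is the measure on $[0,\infty)^2$ given by
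\[
Q=h(0)^2r_0^2\,\delta_{(0,0)}+h(u)h(u')r(u)^2r(u')^2\,\xi(q(u,u'))\,du\,du' .
\]
\end{lemma}

\begin{proof}
Write $f(x)=W\Phi(x)$, where $\Phi(x)=(\sqrt{b_p}\,x^{\otimes p})_p$ is a unit vector and $W$ has independent Gaussian entries of variance $1/N$. We pad $\Phi$ with zeros so that its dimension is at least $N$.

Run the Euler scheme for Eq.~\eqref{main} with step $\Delta$, and let $\bar x_0,\bar x_1,\dots$ be the directions of its iterates. Choose orthonormal vectors $\phi_0,\phi_1,\dots$ successively, so that $\Phi(\bar x_j)$ lies in the span of $\phi_0,\dots,\phi_j$. Each $\phi_j$ is a function of $X$, $y_0$ and $W\phi_0,\dots,W\phi_{j-1}$. Hence the $\gamma_j=W\phi_j$ are independent Gaussian vectors of covariance $I/N$, independent of $X$ and $y_0$. Since $f(\bar x_j)=\sum_{i\le j}\ip{\Phi(\bar x_j)}{\phi_i}\gamma_i$, Eq.~\eqref{gram} gives
\[
\ip{X^mf(\bar x_i)}{X^nf(\bar x_j)}=g_{mn}\,\xi(\ip{\bar x_i}{\bar x_j})+o(1).
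\]
In the same way $\ip{X^my_0}{X^nf(\bar x_j)}=o(1)$ and $\ip{X^my_0}{X^ny_0}=r_0^2g_{mn}+o(1)$.

On a bounded time interval $r$ is bounded above and below, and the Euler error is $O(\Delta)$ uniformly in $N$. Letting $\Delta\to0$ after $N\to\infty$, we get the same relations uniformly along the true trajectory. Now expand the exponentials in Eq.~\eqref{duh}. The inner product of that formula at times $t$ and $t'$ gives Eq.~\eqref{mfC}. Its inner product with $f(x(t))$ gives Eq.~\eqref{mfb}.
\end{proof}

It is enough to study exact solutions of these equations. On each bounded interval $C$ and $\beta$ are w.h.p.\ bounded and Lipschitz, and $r$ is bounded away from zero, uniformly in $N$. Suppose an event has probability bounded below along a subsequence. We can then pick realizations in it for which the errors in Lemma~\ref{lem1} tend to zero on longer and longer intervals. By the Arzel\`a-Ascoli theorem a further subsequence converges locally uniformly to a solution on $[0,\infty)$, which we call a \emph{limit solution}. A bound on $r$ over a fixed interval that holds for all limit solutions therefore holds w.h.p., up to an arbitrarily small error.

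For a limit solution, $q$ and $\xi(q)$ are positive semidefinite kernels with unit diagonal. By Eq.~\eqref{energy},
\begin{equation}\label{loglip}
|\log r(t)-\log r(t')|\le(\Lambda+2)|t-t'| .
\end{equation}
If $C\ge0$ on $[0,t]^2$, then $Q\ge0$ there, and the atom of $Q$ makes $C$ strictly positive on $[0,t]^2$. By continuity in $t$ we conclude that $C>0$ everywhere. Consequently
\[
0<q\le1,\qquad Q\ge0,\qquad\beta\ge0 .
\]

We also need the size of the kernel $S$. We have $w_n\asymp(n+1)^{\kappa-1}$ and $\binom{2n}n\asymp4^n(n+1)^{-1/2}$. The moments of the Poisson law then give, for $s\ge0$,
\[
\sum_nw_n\frac{s^{2n}}{(n!)^2}\asymp\sum_n(n+1)^{\kappa-3/2}\frac{(2s)^{2n}}{(2n)!}\asymp(1+s)^{\kappa-3/2}e^{2s}.
\]
Therefore
\begin{equation}\label{kernel}
S(a,a')\asymp(1+\sqrt{aa'})^{\kappa-3/2}e^{-H(a,a')},\qquad H(a,a')=\eps(a+a')+(\sqrt a-\sqrt{a'})^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm3}(a)]
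In Eq.~\eqref{mfC} with $t=t'$, use $h(u)\le h(t)$, $\xi\le1$ and $2r(u)^2r(u')^2\le r(u)^4+r(u')^4$. This gives
\[
r(t)^2\le r_0^2S_0(t)+\int_0^tS_1(t-u)r(u)^4du,
\]
where
\begin{align*}
S_0(a)&=S(a,a)\le K(1+a)^{\kappa-3/2}e^{-2\eps a},\\
S_1(a)&=\int_0^\infty S(a,a')\,da'\le e^{-\mu a}\sum_nw_n\frac{a^n}{n!}\le K(1+a)^{\kappa-1}e^{-\eps a}.
\end{align*}
As $\kappa>1$, their $L^2$ norms satisfy $\|S_0\|_2\le K\eps^{1-\kappa}$ and $\|S_1\|_2\le K\eps^{1/2-\kappa}$. By Young's inequality, the continuous function $m(t)=(\int_0^tr^4)^{1/2}$ obeys
\[
m\le r_0^2\|S_0\|_2+\|S_1\|_2\,m^2,\qquad m(0)=0 .
\]
For small $k_-$ we have $4r_0^2\|S_0\|_2\|S_1\|_2<1$, and then $m\le2r_0^2\|S_0\|_2$ at all times. So every limit solution falls below any prescribed level within a bounded time. Hence w.h.p.\ $y$ enters the ball attracted to the origin by uniform stability.
\end{proof}

\subsubsection{Regeneration of the perturbation}

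By Eq.~\eqref{kernel}, a signal of age $L\le1/\eps$ is coherent over times of order $\sqrt L$. The forcing it creates is coherent too, and is amplified in its turn. Let $E$ be the integral of $r^2$ over a window of length $L$. We will see that this feedback produces an integral of order $L^{\kappa-1}E^2$ in a later window, while the damping matters only when $E$ is of order one. For $\kappa>1$ there is a range $L^{1-\kappa}\ll E\ll1$ in which the feedback wins. The growth mechanism resembles Fujita's blow-up for the semilinear heat equation \cite{Fuj}.

\begin{lemma}\label{lem2}
Let $I$ be an interval of length $L$, where $1\le L\le1/\eps$, and let
\[
\Omega=\{(t,t')\in(I+2L)^2:\ |t-t'|\le\sqrt L\}.
\]
For all $(t,t')\in\Omega$ and all $u,u'$,
\[
S(t-u,t'-u')\ge\frac cL\int_IS(s-u,s-u')\,ds .
\]
\end{lemma}

\begin{proof}
Only $s>\max(u,u')$ contributes. Put $a=s-u$, $a'=s-u'$, $b=t-s$ and $b'=t'-s$. Then $b,b'\in[L,3L]$ and $|b-b'|\le\sqrt L$, so $H(b,b')\le7$. The function $H$ is subadditive, because $\sqrt{(a+b)(a'+b')}\ge\sqrt{aa'}+\sqrt{bb'}$. Also
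\[
1\le\frac{1+\sqrt{(a+b)(a'+b')}}{1+\sqrt{aa'}}\le1+\frac{3L}{\min(a,a')} .
\]
Since $3/2-\kappa<1/2$, Eq.~\eqref{kernel} gives
\[
S(s-u,s-u')\le K\Big(1+\frac{3L}{s-\max(u,u')}\Big)^{1/2}S(t-u,t'-u').
\]
The integral of the square root over the relevant $s$ is at most $L\int_0^1(1+3/v)^{1/2}dv$, which is a constant times $L$.
\end{proof}

Call $[t_0,t]$ a \emph{quiet stretch} if $r\le1/4$ on it. On such a stretch normalize $h(t_0)=1$, and set
\[
\rho=hr,\qquad F(s)=1+\int_{t_0}^s\rho^2 .
\]
For an interval $I\subset[t_0,t]$ with right endpoint $s$, define $\nu(I)=\int_I\rho^2/F(s)$.

\begin{lemma}\label{lem3}
On a quiet stretch $h^2\le3F$. In particular $\int_Ir^2\ge\nu(I)/3$.
\end{lemma}

\begin{proof}
Let $s\ge t_0\ge0$ be arbitrary for the moment, and put $k(u)=h(u)e^{-\mu(t_0-u)}r(u)^2/h(t_0)$. The Cauchy-Schwarz inequality for the kernel $\xi(q)$ gives
\[
\Big(\int_0^{t_0}k(u)\xi(q(s,u))\,du\Big)^2\le\int_0^{t_0}\!\!\int_0^{t_0}k(u)k(u')\xi(q(u,u'))\,du\,du'\le r(t_0)^2 .
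\]
The last step uses Eq.~\eqref{mfC}, $Q\ge0$ and $S(a,a')\ge e^{-\mu(a+a')}$. Splitting Eq.~\eqref{mfb} at $t_0$, we obtain
\[
\beta(s)\le\frac{h(t_0)}{h(s)}e^{-(s-t_0)}r(t_0)+\int_{t_0}^s\frac{h(u)}{h(s)}e^{-(s-u)}r(u)^2du .
\]
The choice $t_0=s$ shows that $\beta\le r$. On a quiet stretch, therefore, $h(s)/h(u)\le e^{(s-u)/4}$ for $u\le s$. Taking $t_0$ to be the start of the stretch, we get
\[
\frac{d}{ds}h^2=2\beta h^2\le\tfrac12e^{-3(s-t_0)/4}+2\int_{t_0}^se^{-3(s-u)/4}\rho(u)^2du .
\]
Integration gives $h^2\le\frac53+\frac83\int_{t_0}^s\rho^2\le3F$.
\end{proof}

\begin{lemma}\label{lem4}
There is $K_0$ with the following property. Let $1\le L\le1/\eps$ and $K_0L^{1-\kappa}\le\theta\le1/4$. Let $I$ have length $L$, and suppose that the intervals $I_j=I+jL$, $0\le j\le4$, lie in a quiet stretch. If $\nu(I)\ge\theta$, then $\nu(I_j)\ge2\theta$ for some $j\in\{1,2,3,4\}$.
\end{lemma}

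\begin{proof}
Suppose not. Let $E_j=\int_{I_j}\rho^2$, and let $F_j$ be the value of $F$ at the right end of $I_j$. For $j\ge1$ we have $E_j<2\theta F_j\le F_j/2$, so $F_j\le2^jF_0$. With Lemma~\ref{lem3} this gives
\begin{equation}\label{fail}
E_0\ge\theta F_0,\qquad E_2\le8\theta F_0,\qquad E_4\le32\theta F_0,\qquad h^2\le12F_0\ \text{ on }I_2 .
\end{equation}
Integrate Lemma~\ref{lem2} against the positive measure $Q$. By Eq.~\eqref{mfC},
\[
\rho(u)\rho(u')q(u,u')\ge cE_0/L\qquad\text{for }(u,u')\in\Omega .
\]
Let $P=\max(2,\deg\xi)$, so that $\xi(q)\ge q^P$. On $\Omega$ the density of $Q$ is then at least
\[
\frac{\rho(u)^2\rho(u')^2q(u,u')^P}{12F_0}\ge\frac{c\,(E_0/L)^P}{F_0\,[\rho(u)\rho(u')]^{P-2}} .
\]
The area of $\Omega$ is at least $L^{3/2}$, and $\iint_\Omega\rho(u)\rho(u')\le2\sqrt L\,E_2$. So the mean of $\rho(u)\rho(u')$ over $\Omega$ is at most $2E_2/L$. Jensen's inequality and Eq.~\eqref{fail} yield
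\[
Q(\Omega)\ge cL^{-1/2}\frac{E_0^P}{F_0E_2^{P-2}}\ge cL^{-1/2}\theta^2F_0 .
\]
For $s\in I_4$ and $(u,u')\in\Omega$, Eq.~\eqref{kernel} gives $S(s-u,s-u')\ge cL^{\kappa-3/2}$. Using Eq.~\eqref{mfC} once more,
\[
E_4\ge cL^{\kappa-1/2}Q(\Omega)\ge cL^{\kappa-1}\theta^2F_0\ge cK_0\theta F_0 .
\]
For large $K_0$ this contradicts Eq.~\eqref{fail}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm3}(b)]
If a quiet stretch starts with $r(t_0)=1/4$, then Eq.~\eqref{loglip} and $h\ge1$ give $\nu([t_0,t_0+L])\ge\theta_0$ for every $L\ge1$ that fits in the stretch. Here $\theta_0\in(0,1/4]$ depends only on $\alpha$. Fix $L_0\ge1$ with $K_0L_0^{1-\kappa}\le\theta_0$, and let $\eps_0=1/(3L_0)$.

Take a limit solution and a time $t\ge k_+\eps^{-1}\log(1/\eps)$ with $r(t)<1/4$. Let $[t_0,t]$ be the longest quiet stretch ending at $t$. Call an interval $I\subset[t_0,t]$ \emph{active} if its length lies in $[L_0,2L_0)$ and $\nu(I)\ge\theta_0$.

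Suppose an active interval exists. Applying Lemma~\ref{lem4} repeatedly with $\theta=\theta_0$, we find one inside $[t-10L_0,t]$. By Lemma~\ref{lem3}, $r^2\ge\theta_0/(6L_0)$ somewhere on it. Equation \eqref{loglip} then gives
\begin{equation}\label{floor}
r(t)\ge2r_*,\qquad 2r_*:=\sqrt{\theta_0/(6L_0)}\;e^{-10L_0(\Lambda+2)} .
\end{equation}
There are two cases.

\emph{The stretch starts at $r(t_0)=1/4$.} If $t-t_0\ge L_0$, the interval $[t_0,t_0+L_0]$ is active. Otherwise Eq.~\eqref{floor} follows directly from Eq.~\eqref{loglip}.

\emph{The stretch starts at $t_0=0$.} Put $L=1/\eps$ and $\theta=K_0L^{1-\kappa}\le1/4$. The atom of $Q$ gives
\[
\int_0^L\rho^2\ge r_0^2\int_0^LS(a,a)\,da\ge cr_0^2L^{\kappa-1/2}\ge ck_+^2L^{1-\kappa}.
\]
For large $k_+$ this is at least $2\theta$, so $\nu([0,L])\ge\theta$. Each use of Lemma~\ref{lem4} doubles this lower bound until it reaches $1/2$. After at most $K\log L$ uses we have an interval of length $L$ with $\nu\ge1/2$.

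Across this interval $F$ at least doubles. So $F$ grows by a factor at least $\sqrt2$ across one of its halves, and that half has $\nu\ge1-2^{-1/2}>1/4$. Lemma~\ref{lem4} with $\theta=1/4$ then gives an interval of length $L/2$ with $\nu\ge1/2$. We repeat the halving until the length lies in $[L_0,2L_0)$, and arrive at an active interval. All the intervals used end before the time
\[
KL\log L+4(L/2+L/4+\cdots).
\]
For large $k_+$ they lie in $[0,t]$, as Lemma~\ref{lem4} requires.

Thus Eq.~\eqref{floor} holds in both cases. It holds trivially when $r(t)\ge1/4$. Since it is valid for all limit solutions, $|y(t)|\ge r_*$ w.h.p.\ on the stated interval.
\end{proof}

\subsection{Conclusions}

For rotationally invariant systems satisfying (A), the eigenvalues, the Krylov abscissa $\mu_K$ and the reactivity threshold $\mu_T$ answer three different questions. The first governs infinitesimal perturbations. The second decides whether an admissible, possibly time-periodic, non-linearity can sustain a finite perturbation of random direction. The third decides the same for a direction chosen after the interactions are known.

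In the model \eqref{model} the hypothesis of \cite{Gre} takes a sharp form. The eigenvalues are the same for all $\alpha$, yet a subcritical phase for typical perturbations exists precisely when $\alpha>1$, and May's matrix lies on its boundary. The non-orthogonality must also be extensive. If $\alpha T$ is replaced by a bounded triangular matrix $T_0$ with $\Tr T_0^\top T_0=o(N)$, such as the rank-one example of \cite{Gre}, the moments $g_{mn}$ are those of $\alpha=0$. Then $\mu_K=1$, however large the maximal reactivity is.

Theorem~\ref{thm3} leaves several questions open. It shows that the lifetime of the excited state diverges with $N$, but gives no rate. It proves that a given random non-linearity sustains perturbations in part of the interval $(1,\mu_K]$, but does not locate the end of that part. Finally, for random couplings that also preserve volume, as in Kraichnan's model \cite{Kra}, the damping has memory and the positivity used above is lost. Theorem~\ref{thm1}(a) covers such couplings when they are admissible. We expect that they too sustain perturbations for every $\alpha>1$, but we have not proved it.

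\end{document}
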